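# Dissipation in pattern manipulation: a short proof by merging cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garner, Thompson, Vedral and Gu studied a cycle in which one device writes a stationary pattern onto a tape and another consumes it for work. Their devices are classical, obey Landauer's principle, and keep a prescient memory of finite entropy. In this setting, the causal states minimize the Landauer bound on dissipation, and the bound is strictly positive whenever the memory holds more information about the past than the past holds about the future. No such cycle is therefore reversible for a pattern of positive crypticity. We give a short, self-contained proof of these results, for any number of symbols per cycle and for stochastic as well as deterministic memory updates. The key observation is that $n$ consecutive cycles are themselves one long cycle. One entropy inequality expressing this replaces the chain of lemmas behind the original proof of positivity.

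---

A machine that writes a correlated sequence must remember something of what it has written, and keeping that memory up to date can cost heat. Garner, Thompson, Vedral and Gu [1] quantified this cost by combining Landauer's principle [2] with computational mechanics [3]. Among *prescient* memories, which predict exactly as well as the whole past does, they found that the simplest is the cheapest. Even that memory wastes work in every cycle if the pattern has positive *crypticity* [4].

Most of their effort goes into the words "in every cycle". The cost is easy to evaluate when very many symbols are written at once, but a real machine writes only a few. To bridge the two, Ref. [1] extends the theory of cryptic expansions [5,6] to general prescient memories. It derives six forms of the cost, shows that the cost is monotone and concave in the number of symbols, and deduces that it vanishes either always or never.

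Later work offers other routes. Boyd, Mandal and Crutchfield [7] interpreted the cost as correlation lost in a local operation, and Garner [8] identified it with discarded cryptic information. Both descriptions make it visibly non-negative. Loomis and Crutchfield [9] determined when it vanishes, by analysing equality in the data-processing inequality and merging hidden states. Closest to our approach, Boyd, Mandal, Riechers and Crutchfield [10] applied Landauer's principle to an entire long run, and read the outcome as a one-off transient cost.

Here we observe that the long run already settles the question for one cycle. If $n$ identical cycles must waste some work in total, then each of them must waste some. This proves the main results of Ref. [1], under the same assumptions, without monotonicity, concavity or any study of equality cases.

**Patterns and causal states.** A *pattern* is a stationary sequence $\ldots X^{-1}X^0X^1\ldots$ of discrete random variables of finite entropy. Logarithms are natural, and $X^{a:b}=X^a\ldots X^b$. The past is $\overleftarrow X=\ldots X^{-1}X^0$ and the future is $\overrightarrow X=X^1X^2\ldots$. We write

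$$L_m=X^{1-m:0},\qquad F_m=X^{1:m}$$

for the last $m$ symbols of the past and the first $m$ of the future. The *entropy rate* is $h=H(X^1|\overleftarrow X)$, and the *excess entropy* is $E=I(\overleftarrow X;\overrightarrow X)$.

Two pasts belong to the same *causal state* when they give the same distribution for the future [3]. We therefore take the causal state to be that distribution itself:

$$S=\mathrm P(\overrightarrow X\in\cdot\,|\overleftarrow X).$$

Thus $h=H(X^1|S)$. The *statistical complexity* is $C_\mu=H(S)$, and the crypticity is $C_\mu-E$.

**Prescient devices.** A device of *stride* $k\ge1$ acts on $k$ tape cells per cycle, in contact with a bath at inverse temperature $\beta$. A *generator* turns default cells into the next $k$ symbols of the pattern, and an *extractor* turns them back. Default cells are independent copies of a variable $X_{\rm dflt}$ of finite entropy, and are independent of the device's memory.

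Let $R^t$ be a device's memory at a cycle boundary $t$, and put $R=R^0$. We assume $H(R)<\infty$, so that entropy changes are defined, and impose the following conditions.

1. *Stationarity.* The joint law of $R^t$ and $(X^{t+j})_{j\in\mathbb Z}$ is the same at every cycle boundary.
2. *Prescience.* The memory knows exactly as much about the future as the past does. Almost surely,
$$\mathrm P(\overrightarrow X\in\cdot\,|R)=\mathrm P(\overrightarrow X\in\cdot\,|\overleftarrow X,R)=S.$$
3. *Locality (generator only).* Each cycle applies a fixed stochastic map $R^t\mapsto(X^{t+1:t+k},R^{t+k})$, whose randomness is independent of everything earlier.

We call a generator memory with these properties *admissible*. Locality says that the generator cannot reread its old output. It is the update rule assumed in the proof of Lemma 7 of Ref. [1], which needs it one symbol at a time. We need it only at the stride actually used.

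The sole physical input is Landauer's principle [2]. If all configurations have equal energy, the average work $W$ needed to transform a system obeys

$$\beta W\ge H(\text{initial state})-H(\text{final state}).\tag{1}$$

**The price of one cycle.** For $m\ge0$, define

$$\chi_R(m)=mh-H(L_m|R).\tag{2}$$

Let the generator have admissible memory $R$, and let the extractor have any stationary prescient memory of finite entropy. Applying Eq. (1) to each device (Theorem 1 of the *Technical Appendix*) bounds the work invested and the work recovered:

$$\beta W^k_{\rm gen}\ge k[H(X_{\rm dflt})-h]+\chi_R(k),\tag{3}$$

$$\beta W^k_{\rm out}\le k[H(X_{\rm dflt})-h].\tag{4}$$

The dissipation $W^k_{\rm diss}=W^k_{\rm gen}-W^k_{\rm out}$ therefore satisfies

$$\beta W^k_{\rm diss}\ge\chi_R(k),\tag{5}$$

with equality when both devices operate at the Landauer limit.

**Many cycles are one cycle.** The main results of Ref. [1] are the following. They hold for every stride $k$ and every admissible memory $R$.

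> *Result 1)* If $I(R;\overleftarrow X)>E$, then $\beta W^k_{\rm diss}\ge\chi_R(k)>0$.
>
> *Result 2)* The causal states form an admissible memory, and $\chi_S(k)\le\chi_R(k)$. At the Landauer limit, no admissible memory dissipates less.
>
> *Result 3)* If $C_\mu>E$, then $\beta W^k_{\rm diss}\ge\chi_S(k)>0$, so the cycle cannot be reversible.

The reason for Result 1 is as follows. Run the generator $n$ times, and look only at the beginning and the end. What we see is one cycle of a generator of stride $nk$, with the same memory and with work cost $nW^k_{\rm gen}$. Apply Eq. (3) to this longer cycle and subtract $n$ times Eq. (4):

$$n\,\beta W^k_{\rm diss}\ge\chi_R(nk).\tag{6}$$

As $n$ grows, the right side tends to $I(R;\overleftarrow X)-E$. If this is positive, some finite $n$ forces $W^k_{\rm diss}>0$. In the *Technical Appendix* we make the same step with entropies in place of work, which shows that the bound $\chi_R(k)$ is itself positive.

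For Result 2, prescience makes $S$ a function of $R$, so $S$ leaves at least as much uncertainty about $L_k$ in Eq. (2). Result 3 combines the first two.

**Dissipation and crypticity.** For causal states, the long-stride limit of the bound is the crypticity $C_\mu-E$. By Eq. (6) and Result 2, the crypticity bounds from below the total dissipation of a run whose length tends to infinity, in units of $1/\beta$. This link goes back to Wiesner et al. [11].

Ref. [1] also shows that $\chi_R(m)$ is non-negative and non-decreasing, and that $\chi_R(m)/m$ is non-increasing for memories that can be updated symbol by symbol. Our proof of Results 1–3 uses none of these facts. For completeness, we derive them afterwards as Theorem 3.

**Two examples.** In the *perturbed coin* pattern, each bit differs from its predecessor with probability $p\in(0,1)$, independently, so $h$ is the binary entropy of $p$. Let the memory store the last $N\ge1$ bits. Given these, each older bit adds one independent flip, so $H(L_m|R)=\max(m-N,0)\,h$. Hence

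$$\chi_R(m)=\min(m,N)\,h,$$

which reproduces the dissipation values tabulated in Ref. [1]. Here $\chi_R(nk)=n\chi_R(k)$ whenever $nk\le N$, so the factor $n$ in Eq. (6) cannot be improved in general.

Next, take independent fair bits, and let $R^t=X^{t-1}$. This memory is admissible at stride 2: toss two coins and remember the first. It has $I(R;\overleftarrow X)=\ln2>0=E$, and

$$\chi_R(0)=\chi_R(1)=0,\qquad\chi_R(2)=\ln2.$$

So $\chi_R$ is not concave, yet our proof applies unchanged at stride 2. At stride 1 the memory is stationary and prescient but not local, which shows that locality is needed for the conclusion $\chi_R(k)>0$.

**Discussion and outlook.** The theorems proved here are those of Ref. [1], as is the use of data processing for Result 2. The inequality $\chi_R(nk)\le n\chi_R(k)$ also follows from that paper, as a consequence of concavity. Our contribution is to notice that it has a direct one-line proof and is all that strict positivity requires. Together with an elementary limit, it replaces seven intermediate statements of Ref. [1]: Lemmas 4, 5, 7, 8 and 10, Theorem 9, and Corollary 11.

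The argument also shows how little depends on prescience. For any stationary local generator with $H(R)<\infty$, the future is produced from $R$ alone, so past and future are independent given $R$ and $E\le H(R)$. The proofs of Eq. (3), Lemma 2, Result 1 and Theorem 3(a) need no more than this. For all such generators, then, $\chi_R(k)=0$ exactly when $I(R;\overleftarrow X)=E$. This is the entropic form of the retrodiction criterion conjectured in Ref. [7] and established in Ref. [9]. We do not reprove the structural or quantum results of the latter.

Finally, Eq. (6) is quantitative. Any estimate of how fast $\chi_R(m)$ approaches a positive limit gives an explicit positive lower bound on the work wasted in a single cycle.

## TECHNICAL APPENDIX

Besides the chain rule, we use two textbook facts [12].

- *Data processing.* If $Z$ is computed from $V$, possibly with randomness independent of $(U,V)$, then $H(U|Z)\ge H(U|V)$.
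- *Continuity.* $I(U;V_1\ldots V_m)\to I(U;V_1V_2\ldots)$ as $m\to\infty$. When $H(U)<\infty$, the corresponding conditional entropies of $U$ converge too.

The chain rule and stationarity of the pattern give

$$H(F_m|\overleftarrow X)=\sum_{j=1}^m H(X^j|\ldots X^{j-2}X^{j-1})=mh.\tag{7}$$

**Theorem 1** (Work bounds). *A generator with admissible memory $R$ obeys Eq. (3). An extractor with stationary prescient memory $R'$ of finite entropy obeys Eq. (4).*

*Proof.* The generator's memory and its $k$ cells begin with entropy $H(R)+kH(X_{\rm dflt})$. By stationarity, they end with entropy $H(R)+H(L_k|R)$. The decrease is $kH(X_{\rm dflt})-H(L_k|R)$, which is the right side of Eq. (3).

The extractor and its cells begin with entropy $H(R')+H(F_k|R')$. This equals $H(R')+kh$, by prescience and Eq. (7). They end with entropy $H(R')+kH(X_{\rm dflt})$, so the increase is the right side of Eq. (4). Both claims now follow from Eq. (1). ∎

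Ref. [1] writes the memory term of Eq. (3) differently, but the two agree:

$$H(R^0|F_kR^k)-H(R^k|F_kR^0)=H(F_kR^0)-H(F_kR^k)=kh-H(L_k|R).$$

If configurations have unequal energies, both work bounds shift by the mean energy of $k$ patterned cells minus that of $k$ default cells. The memory's mean energy is stationary, so Eq. (5) is unaffected.

**Lemma 2** (Merging cycles). *If $R$ is admissible at stride $k$, then $\chi_R(nk)\le n\chi_R(k)$ for all $n\ge1$.*

*Proof.* Let $Y_i=X^{(i-1)k+1:ik}$ be the word written in cycle $i$. By locality, $(Y_{i+1},\ldots,Y_n,R^{nk})$ is computed from $R^{ik}$ with fresh randomness. Expand $H(Y_1\ldots Y_n|R^{nk})$ by the chain rule, starting from the last word, and apply data processing to each term. Using stationarity at both ends,

$$H(L_{nk}|R)=\sum_{i=1}^nH(Y_i|Y_{i+1}\ldots Y_nR^{nk})\ \ge\ \sum_{i=1}^nH(Y_i|R^{ik})=nH(L_k|R).$$

Subtract both sides from $nkh$. ∎

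**Result 1** (Surplus memory costs work in every cycle). *If $R$ is admissible at stride $k$ and $I(R;\overleftarrow X)>E$, then $\beta W^k_{\rm diss}\ge\chi_R(k)>0$.*

*Proof.* Stationarity gives $H(L_m)=H(F_m)$. For any admissible $R$, Eq. (7) and continuity therefore yield

$$\chi_R(m)=I(L_m;R)-I(F_m;\overleftarrow X)\ \longrightarrow\ I(\overleftarrow X;R)-E.\tag{8}$$

Both limiting terms are at most $H(R)$, since $E=I(R;\overrightarrow X)$. By hypothesis the limit is positive, so $\chi_R(nk)>0$ for some $n$. Lemma 2 gives $\chi_R(k)\ge\chi_R(nk)/n>0$, and Eq. (5) completes the proof. ∎

The difference of informations in Eq. (8) appears in Ref. [1], and is a block version of the non-predictive information of Still et al. [13].

**Result 2** (Causal states are cheapest). *If $R$ is admissible at stride $k$, then so is $S$, and $\chi_S(k)\le\chi_R(k)$.*

*Proof.* By prescience, $S=\mathrm P(\overrightarrow X\in\cdot\,|R)$ is a function of $R$. Hence $H(L_k|S)\ge H(L_k|R)$, which is the claimed inequality, and $H(S)\le H(R)<\infty$.

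As a fixed function of the past, $S$ is stationary and satisfies $\mathrm P(\overrightarrow X\in\cdot\,|\overleftarrow X,S)=S$. Averaging over pasts with a given $S$ gives $\mathrm P(\overrightarrow X\in\cdot\,|S)=S$, so $S$ is prescient. For locality, draw the next $k$ symbols from the distribution $S^t$. Conditioning $S^t$ on them gives the law of the remaining future, which is $S^{t+k}$. ∎

**Result 3** (Cryptic patterns admit no reversible prescient cycle). *If $C_\mu>E$, then $\beta W^k_{\rm diss}\ge\chi_S(k)>0$ for every stride $k$ and every admissible memory.*

*Proof.* Eq. (5) and Result 2 give the first inequality. Since $S$ is a function of the past, $I(S;\overleftarrow X)=C_\mu>E$. Result 1, applied to $S$, gives the second. ∎

**Dependence on the stride.** The main results are now proved. The next theorem recovers the supplementary properties given in Ref. [1]. Part (a) is a rearrangement of its Lemma 4(vi), proved here from the time symmetry of block entropies. Part (b) condenses the argument of its Lemmas 7 and 8.

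**Theorem 3** (Shape of the bound). *Let $R$ be admissible at stride $k$.*

*(a) For all $m\ge0$, $\chi_R(m)=I(L_m;R\,|\overrightarrow X)$. Thus $\chi_R$ is non-negative and non-decreasing, and $\chi_R(k)=0$ if and only if $I(R;\overleftarrow X)=E$.*

*(b) If $k=1$, then $\chi_R$ is concave and $\chi_R(m)/m$ is non-increasing for $m\ge1$.*

*Proof.* (a) By stationarity,

$$H(L_m|F_l)=H(F_{m+l})-H(F_l)=H(F_m|L_l).$$

Letting $l\to\infty$ and using Eq. (7) gives $H(L_m|\overrightarrow X)=mh$. Prescience makes past and future independent given $R$, so $H(L_m|R\overrightarrow X)=H(L_m|R)$. Subtracting proves the identity.

Conditional mutual information is non-negative, and cannot decrease when $L_m$ is lengthened. With Eq. (8), this gives $0\le\chi_R(k)\le I(R;\overleftarrow X)-E$. These bounds and Result 1 prove the last claim.

(b) The chain rule and stationarity give

$$\chi_R(m+1)-\chi_R(m)=h-H(X^0|F_mR^m).$$

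By locality, $(F_{m+1},R^{m+1})$ is computed from $(F_m,R^m)$ with fresh randomness. Data processing then shows that the increments are non-increasing. Since $\chi_R(0)=0$, their running average is $\chi_R(m)/m$, which is non-increasing too. ∎
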